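# Átomata for trees: an exponential lower bound for non-determinism, and learning from membership queries and positive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Brzozowski and Tamm attach to every regular string language a canonical NFA, the *átomaton*, which has one state for each atom of the language. Kasprzik [2] asks whether this notion and its learnability carry over to trees.

We show that no non-deterministic version of comparable size exists. Over a fixed alphabet there are tree languages with $2n$ atoms whose minimal deterministic automaton has $2^n$ states and for which non-determinism does not save a single state. An exponential bound also holds for all context-free grammars and decomposable circuits, however they parse the trees.

With alternation the answer is positive. Every regular tree language has a canonical alternating automaton of polynomial size whose states are its atoms. We present the algorithm ATOMI, which infers it in polynomial time from membership queries and one positive example per atom. Without the examples, computing it from an unambiguous automaton takes quasi-polynomial time, and this bound is unconditionally tight.

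## 1 Introduction

A learner has to write down its result, so the cost of grammatical inference depends on the kind of description that is inferred. The classical learners for regular tree languages return the minimal deterministic tree automaton (DFTA). They use membership queries (MQs) together with equivalence queries (EQs) [3, 4] or a positive sample [5]. Since the DFTA can be very large, Carme et al. [6] introduced residual tree automata (RFTA) as a canonical non-deterministic alternative. The algorithm RESI [2] infers these from MQs and positive data, but its sample must still use every transition of the DFTA.

For strings there is a canonical NFA that can be learned at a cost polynomial in its own size. The átomaton [1] is the reversal of the minimal DFA for the reversed language, so it suffices to run Angluin's algorithms [7, 8] backwards. Its states, the atoms, correspond to the distinct columns of an observation table, and there can be exponentially fewer of these than distinct rows. Trees cannot be reversed, and the conclusion of [2] asks whether átomata and their learnability extend to them.

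Atoms themselves make sense for trees, where they correspond to the top-down residual languages. Automata with these as states are known for homogeneous languages [9] and, in co-deterministic form, for path-closed languages [10]. Carme et al. [6] give a language of six trees that has no such automaton. This leaves open whether *some* tree automaton is small in terms of the number of atoms.

Two facts suggest that one might be. Arguments by fooling sets or rectangle covers of the table never give a lower bound above the number of columns. Moreover, weighted tree automata over a field need only as many states as the rank of the table [11], and they are learnable from MQs and EQs [12, 13].

We prove the following.

- There are languages with $2n$ atoms for which every non-deterministic tree automaton has $2^n$ states (Theorem 1). The worst case for $J$ atoms is thus $2^{\Theta(J)}$ states, against $J$ for strings.
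- The bound stays exponential for decomposable circuits [14], even if they may miss most members of the language, and for context-free grammars (Theorem 2 and Corollary 1).
- A canonical *alternating* átomaton always exists. It is learnable in polynomial time from MQs and a positive sample that meets every atom (Theorem 3).
- Computing it from an unambiguous automaton takes time $N^{\Theta(\log N)}$, where $N$ is the size of the input plus the number of atoms (Theorem 4).

Several ingredients have a history. Our binary operation is addition in $\mathbb{Z}_4$ written in Gray code [15]. Each of its output bits is a form of the four-variable function of Ambainis [16], whose iterates are known to require large certificates [17]. Single-cut communication bounds are known to be loose for NFA [18], although for strings this cannot happen beyond the number of atoms. ATOMI follows the plan of [7, 5, 2] with the roles of trees and contexts exchanged.

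Section 2 fixes the notation. Section 3 proves the lower bounds on size. Section 4 defines the alternating átomaton and analyzes the learner. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Tree languages, atoms and automata

Let $\Sigma$ be a ranked alphabet with maximal rank $\rho$, which we treat as a constant. We write $\Sigma_r$ for the symbols of rank $r$ and $\mathbb{T}_\Sigma$ for the trees over $\Sigma$. The size of a tree is its number of nodes, and $[n]:=\{1,\dots,n\}$.

A *pattern* is a tree in which some leaves are holes $\Box$. A *context* is a pattern with one hole, and $e[\![t]\!]$ is the result of filling the hole of $e$ with $t$. For sets $X,S$ of trees, let

$$Cont(X):=\{e\mid \exists t: e[\![t]\!]\in X\},\qquad \Sigma(S):=\{f(s_1,\dots,s_r)\mid r\ge0,\ f\in\Sigma_r,\ s_i\in S\}.$$

A *finite-state tree automaton* (FTA) has finitely many states, some of them accepting, and transitions $f(q_1,\dots,q_r)\to q$. A *run* labels the nodes of a tree with states according to the transitions. It is accepting if the root gets an accepting state. An FTA is *unambiguous* if no tree has two accepting runs. Throughout, $L$ is a non-empty regular tree language.

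**Definition 1.** *The* bottom-up residual *of a tree $t$ is $t^{-1}L:=\{e\mid e[\![t]\!]\in L\}$. The* top-down residual *of a context $e$ is $e^{-1}L:=\{t\mid e[\![t]\!]\in L\}$. An* atom *of $L$ is a non-empty intersection in which every bottom-up residual occurs either complemented or uncomplemented, and at least one occurs uncomplemented.*

Two contexts lie in the same atom iff they have the same non-empty top-down residual. We therefore identify the atoms with the set $Q_L$ of non-empty top-down residuals, and put $J_L:=|Q_L|$. The set $Q_L\cup\{\emptyset\}$ is closed under residuals, since $e'^{-1}(e^{-1}L)=e[\![e']\!]^{-1}L$.

The minimal total DFTA has one state per bottom-up residual. Call their number $I_L$. The residual of a tree is determined by the members of $Q_L$ that contain it, so

$$I_L\le 2^{J_L}.\tag{1}$$

**Definition 2.** *An* alternating tree automaton *has a finite set $Q$ of states, an initial state, and for each $p\in Q$ and $f\in\Sigma_r$ a positive Boolean formula $\delta(p,f)$ over the variables $\langle i,q\rangle\in[r]\times Q$. The state $p$ accepts $f(t_1,\dots,t_r)$ iff $\delta(p,f)$ is true when $\langle i,q\rangle$ is read as "$q$ accepts $t_i$". The automaton recognizes the trees accepted by its initial state.*

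**Definition 3 ([14]).** *A* decomposable circuit *(DNNF) is a circuit of binary $\wedge$- and $\vee$-gates over literals and constants, in which the two subcircuits below any $\wedge$-gate have no variable in common.*

Intuitively, a DNNF is a non-deterministic device that reads each input position once. The order and grouping of the positions may differ between computations.

### 2.2 Learning tools

A learner receives a finite sample $X_+\subseteq L$ with $n_+$ nodes in total and may ask MQs "$t\in L$?". As in [4, 13], it stores trees, and passes them to the oracle, with equal subtrees shared.

The learners in [5, 2] need a *representative* sample, that is, one whose runs use every transition of the minimal DFTA without failure state. We use the following condition instead.

**Definition 4.** *A finite set $X_+\subseteq L$ is* A-representative *for $L$ if $Cont(X_+)$ meets every atom of $L$.*

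Every $L$ has such a sample with at most $J_L$ trees. The property is preserved when further members of $L$ are added, and it implies $J_L\le n_+$.

## 3 Atoms and non-determinism

### 3.1 The languages $L_n$

Fix the alphabet with a binary symbol $f$, unary symbols $g_1,g_2,g_3$, and constants $a,b$. Let $n$ be a positive multiple of $4$ and let $V:=\mathbb{F}_2^n$. For a perfect matching $M$ on $[n]$, write $i'$ for the partner of $i$ and define a commutative operation on $V$ by

$$(x\oplus_M y)_i:=x_i+y_i+(x_i+x_{i'})(y_i+y_{i'}).\tag{2}$$

Let $M_0:=\{\{1,2\},\{3,4\},\dots\}$. Every tree $t$ gets a value $val(t)\in V$ as follows:

- $val(a)=0^n$ and $val(b)=1^{n/2}0^{n/2}$,
- $g_1$ shifts the coordinates cyclically by one, $g_2$ exchanges the first two, and $g_3$ flips the first,
- $val(f(s,t))=val(s)\oplus_{M_0}val(t)$.

**Definition 5.** $L_n:=\{t\mid val(t)_1=1\}$.

An *isometry* of $V$ is a permutation of the coordinates followed by the addition of a fixed vector. Any single flip or adjacent transposition is realized by a chain of $n+1$ unary symbols. Hence every isometry is realized by a chain of $O(n^3)$ symbols. In particular, every $v\in V$ is the value of a tree $s_v$ of size $O(n^3)$.

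**Lemma 1.** *We have $J_{L_n}=2n$ and $I_{L_n}=2^n$.*

*Proof.* Fix $y$. By (2), the map $x\mapsto x\oplus_M y$ exchanges $x_i$ and $x_{i'}$ on the edges with $y_i\ne y_{i'}$ and then adds $y$. It is an isometry, and so every context acts on values as an isometry.

Every top-down residual therefore has the form $\{t\mid val(t)_i=\beta\}$ with $i\in[n]$ and $\beta\in\mathbb{F}_2$. Since all isometries and all values are realized, these $2n$ sets all occur, and they are non-empty and distinct. Two trees belong to the same ones iff they have the same value. ∎

**Theorem 1.** *There is a polynomial $p$ such that every FTA which agrees with $L_n$ on the trees of size at most $p(n)$ has at least $2^n$ states. In particular, the minimal DFTA for $L_n$ is a state-minimal FTA.*

By (1), the bound is optimal up to a factor of two in the exponent.

For a pattern $\Xi$ and an assignment $u$ of bits to its holes, let $\Xi[u]$ be the tree obtained by filling in $a$ for $0$ and $b$ for $1$.

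**Theorem 2.** *There is a pattern $\Xi$ of size $n^{O(1)}$ such that $U:=\{u\mid\Xi[u]\in L_n\}$ contains at least half of all assignments and has the following property. A DNNF that accepts only members of $U$, and accepts a fraction $\alpha>0$ of all assignments, has at least $\sqrt{\alpha}\,2^{n/2}/n^{O(1)}$ gates.*

### 3.2 Proofs for tree automata

Intuitively, an automaton that wants to be sure of one output bit of (2) must know two bits of one argument. It may choose the argument, but we will make these obligations accumulate along some path whatever it chooses.

For $I\subseteq[n]$, let $cut_M(I)$ be the number of edges of $M$ with exactly one end in $I$. A coordinate is *fixed* on a subset of $V$ if it is constant on that subset.

**Lemma 2.** *Let $X,Y\subseteq V$ be non-empty, let all coordinates in $I$ be fixed on $\{x\oplus_M y\mid x\in X,\,y\in Y\}$, and let $c:=cut_M(I)$. Then there is a set $I'$ of coordinates, all fixed on $X$ or all fixed on $Y$, such that*

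$$|I'|\ge|I|+c/2\qquad\text{and}\qquad|I'\,\triangle\,I|\le 2c.$$

*Proof.* For any $y\in Y$, the map $x\mapsto x\oplus_M y$ only exchanges and flips coordinates within edges of $M$. So each edge has at least as many coordinates fixed on $X$ as it has coordinates in $I$. The same holds for $Y$.

Consider an edge $\{i,i'\}$ with $i\in I$ and $i'\notin I$. Suppose that exactly one of its coordinates is fixed on $X$ and exactly one on $Y$. Then $x_i+x_{i'}$ takes both values on $X$, and $y_i+y_{i'}$ takes both values on $Y$. Choose two elements of $X$ and two of $Y$ that show this, and sum (2) over the four combinations. The linear terms cancel and the products sum to $1$. This is impossible because coordinate $i$ of the result is constant. Hence both coordinates of the edge are fixed on $X$, or both on $Y$.

Let $I_X$ and $I_Y$ consist of the coordinates that lie on edges meeting $I$ and are fixed on $X$ and on $Y$, respectively. We have shown $|I_X|+|I_Y|\ge2|I|+c$. Both sets agree with $I$ outside the $c$ cut edges. Take the larger one. ∎

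The next lemma is the usual counting argument for expanders (compare [19]).

**Lemma 3.** *There are perfect matchings $M_1,\dots,M_{24}$ on $[n]$ such that $\sum_j cut_{M_j}(I)\ge\min(|I|,n-|I|)$ for all $I\subseteq[n]$.*

*Proof.* Choose the matchings independently and uniformly. Cuts are invariant under complement, so consider $I$ with $1\le h:=|I|\le n/2$.

Reveal each matching by repeatedly revealing the partner of the least element of $I$ not yet matched. This can be done at least $\lceil h/2\rceil$ times per matching, so we can fix $12h$ such steps in advance. After $r$ earlier steps in the same matching, the partner lies in $I$ with conditional probability at most $(h-r-1)/(n-2r-1)\le h/n$.

If the cuts sum to less than $h$, then at least $11h$ of the $12h$ partners lie in $I$. The probability that this happens for some $I$ is at most

$$\sum_{h=1}^{n/2}\binom nh\binom{12h}{h}\Big(\frac hn\Big)^{11h}\le\sum_{h=1}^{n/2}\Big(\frac{3n}{h}\cdot36\cdot\Big(\frac hn\Big)^{11}\Big)^h\le\sum_{h\ge1}\Big(\frac{108}{1024}\Big)^h<1.\qquad∎$$

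A pattern with $k$ holes defines a map $V^k\to V$, which we denote by the same letter.

**Lemma 4.** *There is a pattern $\Theta$ of size $n^{O(1)}$, with $k$ holes, that has the following property. If $X_1,\dots,X_k\subseteq V$ are non-empty and the first coordinate of $\Theta$ is constant on $X_1\times\dots\times X_k$, then some $X_i$ is a singleton.*

*Proof.* Take a complete binary tree with $24R$ levels of inner nodes, where $R$ is chosen below. From the root downwards, let the levels compute $\oplus_{M_1},\dots,\oplus_{M_{24}}$, repeated $R$ times. If the coordinate permutation $\pi$ takes $M$ to $M_0$, then $x\oplus_My=\pi^{-1}(\pi x\oplus_{M_0}\pi y)$. So every inner node is realized by one symbol $f$ and three unary chains. The leaves are the holes.

The two children of a node depend on disjoint sets of holes. Hence the values at the node arise from *all* pairs of values at the children, and Lemma 2 applies. We start at the root with $I=\{1\}$ and repeatedly move to the child, and to the set $I'$, given by that lemma.

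Consider one round of $24$ steps with sets $I_0,\dots,I_{24}$, and put $C:=\sum_j cut_{M_j}(I_{j-1})$. Lemma 2 gives $|I_{24}|\ge|I_0|+C/2$, and $|I_j\,\triangle\,I_0|\le2C$ for all $j$. Adding or removing one element changes a cut by at most one. So by Lemma 3,

$$\min(|I_0|,n-|I_0|)\le\sum_j cut_{M_j}(I_0)\le C+24\cdot2C=49C.$$

Each round thus increases $|I|$ by at least $\min(|I|,n-|I|)/98$. While $|I|\le n/2$, it grows by a factor of at least $99/98$. After that, the integer $n-|I|$ is multiplied by at most $97/98$ per round. For a suitable $R=O(\log n)$ we therefore reach a hole at which all $n$ coordinates are fixed. Finally, $k=2^{24R}=n^{O(1)}$. ∎

*Proof of Theorem 1.* Let $p(n)$ bound the size of all trees $g_3(\Theta(s_{v_1},\dots,s_{v_k}))$. For a state $q$ of the given FTA, let $X_q$ be the set of all $v$ such that some run on $s_v$ ends in $q$.

Fix $v\in V$. One of the trees $\Theta(s_v,\dots,s_v)$ and $g_3(\Theta(s_v,\dots,s_v))$ lies in $L_n$. Take an accepting run on it, and let $q_i$ be the state at the root of the $i$-th copy of $s_v$.

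If we replace the copies by trees $s_{v_i}$ with arbitrary $v_i\in X_{q_i}$, the result is still accepted, and hence lies in $L_n$. So the first coordinate of $\Theta$ is constant on $X_{q_1}\times\dots\times X_{q_k}$. By Lemma 4, some $X_{q_i}$ is a singleton, and it contains $v$. Thus for each of the $2^n$ vectors $v$ there is a state $q$ with $X_q=\{v\}$. ∎

### 3.3 Proofs for circuits and grammars

A circuit need not respect the subtrees of its input. We therefore supply each argument of $\Theta$ in a highly redundant form, so that any decomposition of the input leaves some freedom in it. Put

$$m:=16kn,\qquad B:=4km,\qquad c:=\lfloor2\log_2(B(n+1))\rfloor+1=O(\log n).$$

**Lemma 5.** *There are $v_1,\dots,v_B\in V$, each with exactly $n/2$ ones, such that any $2n$ of them span a space of dimension greater than $n-c$.*

*Proof.* We may assume $c\le n$. Choose the vectors independently and uniformly among the at least $2^n/(n+1)$ candidates. Each lies in a given subspace of codimension $c$ with probability at most $(n+1)2^{-c}$. There are at most $2^{nc}$ such subspaces. The probability of failure is therefore at most

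$$2^{nc}B^{2n}\big((n+1)2^{-c}\big)^{2n}=\big(B^2(n+1)^22^{-c}\big)^n<1.\qquad∎$$

Both $val(a)$ and $val(b)$ are constant on the edges of $M_0$, so $\oplus_{M_0}$ with either of them is ordinary addition. Let $\pi_j$ be a coordinate permutation taking $v_j$ to $val(b)$. Writing permutations for the chains that realize them, define patterns

$$\Gamma_0:=a,\qquad\Gamma_j:=\pi_j^{-1}\big(f(\pi_j(\Gamma_{j-1}),\Box)\big).$$

Let $\Xi:=\Theta(\Gamma_B,\dots,\Gamma_B)$. If fewer than half of its fillings lie in $L_n$, put $g_3$ on top. The variables $u_{ij}$ of $\Xi$ form $k$ *blocks* of $B$ variables each, and the $i$-th argument of $\Theta$ has the value

$$\sigma_i(u):=\sum_{j=1}^Bu_{ij}v_j.$$

A *piece* of a rooted tree is either a subtree, or a subtree from which one proper subtree has been removed. By the leaves of a piece we mean the leaves of the whole tree that it contains.

**Lemma 6.** *Let a tree have $\ell>m$ leaves and at most two children per node. Then its leaves are covered by at most $4\ell/m$ disjoint pieces with at most $2m$ leaves each.*

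*Proof.* Call a node heavy if more than $m$ leaves lie below it. Fewer than $\ell/m$ heavy nodes have no heavy child. Each of their subtrees has at most $2m$ leaves and becomes a piece. Fewer than $\ell/m$ nodes have two heavy children.

The remaining heavy nodes form fewer than $2\ell/m$ maximal paths, since each path ends just above a node of one of the first two kinds. At most $m$ leaves hang off any node of such a path. Cut each path into segments, closing a segment as soon as at least $m$ leaves hang off it. A segment together with the subtrees hanging off it is a piece with at most $2m$ leaves. There are at most $\ell/m$ closed segments and at most one further segment per path. ∎

*Proof of Theorem 2.* Take a DNNF as in the theorem and eliminate its constants. By conjoining subcircuits $x\vee\neg x$, arrange that the two inputs of each $\vee$-gate have the same variables and that the output has all variables. This multiplies the size by at most $n^{O(1)}$. Let $N$ be the resulting number of gates, counting literals.

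A *certificate* is a tree obtained by unfolding the circuit from the output, keeping both inputs of each $\wedge$-gate and one input of each $\vee$-gate (see [20]). Every variable occurs at exactly one of its leaves, so a certificate spells an assignment. These assignments are exactly the accepted ones.

The *type* of a piece of a certificate consists of the gate at its root and, if a subtree was removed, the gate at the root of that subtree. There are at most $N(N+1)$ types. A type $\tau$ determines the set $Y_\tau$ of variables at the leaves of the piece. Let $Z_\tau$ be the set of assignments to $Y_\tau$ spelled by pieces of type $\tau$ in any certificate. If disjoint pieces of a certificate are replaced by arbitrary pieces of the same types, the result is again a certificate.

Call $\tau$ *rich for $i$* if the set $Y_{\tau,i}$ of its variables from block $i$ has at least $2n$ elements. In that case, call an assignment $u$ *$(\tau,i)$-rigid* if

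- $u|_{Y_\tau}\in Z_\tau$, and
- $\sigma_i(u')=\sigma_i(u)$ for every $u'$ that differs from $u$ only on $Y_{\tau,i}$ and satisfies $u'|_{Y_\tau}\in Z_\tau$.

Fix the variables outside $Y_{\tau,i}$. All rigid assignments with this restriction have the same value of $\sigma_i$. By Lemma 5, $\sigma_i$ is an affine map of rank greater than $n-c$ in the remaining variables. So at most a fraction $2^{c-n}$ of all assignments is $(\tau,i)$-rigid.

Suppose that $\alpha>kN(N+1)2^{c-n}$. Then some accepted $u$ is not rigid for any pair $(\tau,i)$. Apply Lemma 6 to a certificate of $u$, which has $kB$ leaves. We obtain at most $4kB/m=B/(4n)$ pieces.

For each $i$, the pieces that are not rich for $i$ contain at most $B/2$ variables of block $i$ in total. Hence at least $B/(4m)=k$ pieces are rich for $i$. We can therefore choose *distinct* pieces $P_1,\dots,P_k$ such that $P_i$ is rich for $i$.

As $u$ is not rigid, each $P_i$ has a replacement of the same type that changes only variables of block $i$ and changes $\sigma_i$. Any subset of these $k$ replacements can be made at once, and the resulting assignment is accepted and lies in $U$. The first coordinate of $\Theta$ is then constant on a product of $k$ sets with two elements each. This contradicts Lemma 4.

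Hence $N(N+1)\ge\alpha2^{n-c}/k=\alpha2^n/n^{O(1)}$. ∎

**Corollary 1.** *Every context-free grammar that generates the trees of $L_n$ in prefix notation has size $2^{\Omega(n)}$.*

*Proof.* The words for the trees $\Xi[u]$ have a common length $\ell=n^{O(1)}$ and differ only at the positions of the holes. A grammar of size $s$ has a Chomsky normal form of size $O(s^2)$.

Build the circuit of the CYK algorithm. For each non-terminal and each interval of length at least two, it forms the disjunction, over rules and split points, of the conjunction of the results for the two subintervals. Intervals of length one give literals or constants. The subintervals are disjoint, so this is a DNNF for $U$ with $O(s^2\ell^3)$ gates. Apply Theorem 2 with $\alpha\ge1/2$. ∎

At every node of $\Xi$, fixing the variables *outside* its subtree leaves one of at most $2n$ functions. In particular, $U$ is a disjoint union of at most $2n$ rectangles across the balanced cut at the topmost $f$. The rectangle method of [20] thus gives at most a linear bound here. By contrast, a function with few restrictions under assignments to the variables *inside* each subtree always has a small DNNF [21].

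## 4 Learning tree átomata

### 4.1 The alternating átomaton

We return to an arbitrary ranked alphabet $\Sigma$ and fix an order on it. Compare trees by size, then by root symbol, and then lexicographically by their direct subtrees. This defines a well-order $\prec$. Proper subtrees precede the tree, and $s\prec t$ implies $e[\![s]\!]\prec e[\![t]\!]$.

**Definition 6.** *The set of* witnesses *of $L$ is*

$$W_L:=\{\min\nolimits_\prec(p\setminus q)\mid p\in Q_L,\ q\in Q_L\cup\{\emptyset\},\ p\not\subseteq q\}.$$

Clearly $|W_L|\le J_L^2$, and for all $p,q\in Q_L\cup\{\emptyset\}$,

$$p\subseteq q\iff p\cap W_L\subseteq q.\tag{3}$$

**Lemma 7.** *$W_L$ is closed under subtrees.*

*Proof.* Let $e[\![t]\!]=\min(p\setminus q)$. Then $t\in e^{-1}p\setminus e^{-1}q$, and both of these residuals are in $Q_L\cup\{\emptyset\}$. A smaller element $s$ of their difference would give a smaller element $e[\![s]\!]$ of $p\setminus q$. So $t\in W_L$. ∎

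**Definition 7.** *The* alternating átomaton *$\mathfrak{A}_L$ has the state set $Q_L$ and the initial state $L$. For $p\in Q_L$, $f\in\Sigma_r$ and $s_1,\dots,s_r\in W_L$, let $\varphi_r(s_1,\dots,s_r)$ be the truth value of $f(s_1,\dots,s_r)\in p$. For $i=r,\dots,1$, let*

$$\varphi_{i-1}(s_1,\dots,s_{i-1}):=\bigvee_{q\in Q_L}\Big(\langle i,q\rangle\wedge\bigwedge_{s\in q\cap W_L}\varphi_i(s_1,\dots,s_{i-1},s)\Big).$$

*Set $\delta(p,f):=\varphi_0$.*

The automaton depends only on $L$ and the order on $\Sigma$. Each of its formulas has size $O(J_L^{3\rho})$.

For a unary symbol $g$, (3) reduces $\delta(p,g)$ to the disjunction of all $\langle1,q\rangle$ with $q\subseteq g(\Box)^{-1}p$. On strings, $\mathfrak{A}_L$ is therefore an NFA. Keeping only the largest such $q$ gives the átomaton of [1].

**Lemma 8.** *Every state $p$ of $\mathfrak{A}_L$ accepts exactly the trees in $p$. In particular, $\mathfrak{A}_L$ recognizes $L$.*

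*Proof.* We use induction on the tree $f(t_1,\dots,t_r)$, so $\langle i,q\rangle$ is true iff $t_i\in q$. We claim that $\varphi_i(s_1,\dots,s_i)$ is true iff $f(s_1,\dots,s_i,t_{i+1},\dots,t_r)\in p$.

For $i=r$ this is the definition. Assume the claim for $i$, and put

$$p':=f(s_1,\dots,s_{i-1},\Box,t_{i+1},\dots,t_r)^{-1}p\ \in\ Q_L\cup\{\emptyset\}.$$

The inner conjunction for $q$ says that $q\cap W_L\subseteq p'$. By (3), this means $q\subseteq p'$. So $\varphi_{i-1}(s_1,\dots,s_{i-1})$ says that $t_i$ lies in some $q\in Q_L$ with $q\subseteq p'$. This holds iff $t_i\in p'$, since in that case we can take $q=p'$. The case $i=0$ proves the lemma. ∎

### 4.2 The algorithm ATOMI

The learner keeps an observation table with columns $E:=Cont(X_+)$ and rows $\Sigma(S)$, where $S$ is a growing set of trees. The entry $obs(t,e)$ is $1$ if $e[\![t]\!]\in L$ and $0$ otherwise. We add a formal column $\bot$ whose entries are all $0$.

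Let $col(e):=\{s\in S\mid obs(s,e)=1\}$. A tree $t$ *refutes an inclusion* if there are $e,e'\in E\cup\{\bot\}$ with $col(e)\subseteq col(e')$, $obs(t,e)=1$ and $obs(t,e')=0$.

```
Input:  A positive sample X+, a membership oracle.
Output: An alternating tree automaton.

E := Cont(X+);  S := ∅;
fill the table for Σ(S) × E by MQs;
while some t ∈ Σ(S) refutes an inclusion do
    add the ≺-least such t to S;
    fill the new rows of the table by MQs;
end while;
return the automaton derived from the table.
```
**Fig. 1.** Algorithm ATOMI

The derived automaton has the sets $col(e)$ with $e\in E$ as its states and $col(\Box)$ as its initial state. Its formulas are those of Definition 7, with the inner conjunction ranging over the members of the column $q$. The truth value of "$f(s_1,\dots,s_r)\in p$" is read off as $obs(f(s_1,\dots,s_r),e)$ for some $e$ with $col(e)=p$.

### 4.3 Proofs for ATOMI

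**Theorem 3.** *If $X_+$ is A-representative for $L$, then ATOMI returns $\mathfrak{A}_L$ up to the names of the states. It asks at most $|\Sigma|\,n_+J_L^{2\rho}$ MQs and runs in time polynomial in $n_+$.*

By assumption, the residuals of the contexts in $E$ are exactly the members of $Q_L$. So $t$ refutes an inclusion iff there are $p,q\in Q_L\cup\{\emptyset\}$ such that $p\setminus q$ contains $t$ but no member of $S$.

**Lemma 9.** *ATOMI adds exactly the members of $W_L$ to $S$, in increasing order.*

*Proof.* Suppose that $S$ is a proper initial segment of $W_L$. Let $w=\min(p\setminus q)$ be the least member of $W_L\setminus S$. By Lemma 7, the direct subtrees of $w$ are smaller witnesses, so $w\in\Sigma(S)$. All members of $S$ precede $w$, so none lies in $p\setminus q$. Thus $w$ refutes an inclusion.

Now let $t$ be any tree that refutes an inclusion, say for $p',q'$. Then $\min(p'\setminus q')$ lies in $W_L\setminus S$, and so $w\preceq\min(p'\setminus q')\preceq t$. The algorithm therefore chooses $w$.

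Once $S=W_L$, no tree refutes an inclusion, by (3). ∎

*Proof of Theorem 3.* By Lemma 9, the final table has $col(e)=e^{-1}L\cap W_L$. By (3), the map $p\mapsto p\cap W_L$ is a bijection from $Q_L$ onto the states of the output. It turns the formulas of Definition 7 into those derived from the table.

The table has at most $n_+$ columns that require queries and at most $|\Sigma|J_L^{2\rho}$ rows. Since $S$ is closed under subtrees, every query has at most $n_++J_L^2+1$ distinct subtrees. Trees in $\Sigma(S)$ can be compared using their sizes, written in binary, and the known order on $S$. As $J_L\le n_+$, all steps take polynomial time. ∎

*Example 1.* The single tree $g_1^n(g_3(g_1^n(a)))$, with $2n+2$ nodes, is an A-representative sample for $L_n$. Its contexts $g_1^j(\Box)$ give the $n$ residuals $\{t\mid val(t)_i=1\}$, and its contexts $g_1^n(g_3(g_1^j(\Box)))$ give their complements. So ATOMI learns $L_n$ from this one example in time polynomial in $n$.

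A representative sample for $L_n$ has at least $4^n$ distinct subtrees, one for each $f$-transition of the DFTA. By Theorem 1, any learner that returns an FTA needs at least $2^n$ steps, whatever information it is given.

### 4.4 Complexity

ATOMI finds the witnesses itself but relies on the sample for the atoms. For strings, the atoms can be found by extending known contexts letter by letter. For trees, an extension also involves sibling subtrees, and finding suitable siblings is provably expensive.

**Theorem 4.** *Consider the task of computing $\mathfrak{A}_L$ from an unambiguous FTA for $L$, and let $N$ be the size of that FTA plus $J_L$.*

*(a) For every fixed alphabet, the task can be solved in time $N^{O(\log N)}$.*

*(b) There are a fixed alphabet and an $\varepsilon>0$ for which it cannot be solved in deterministic time $O(N^{\varepsilon\log N})$.*

*Proof.* (a) Let $\mu(t)$ be the vector over $\mathbb{F}_2$ that lists, for each state, the parity of the number of runs on $t$ ending there, followed by one coordinate equal to $1$. Then $\mu(f(t_1,\dots,t_r))$ is multilinear in the $\mu(t_i)$. The same holds for the tensor power $\mu^{\otimes d}$.

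Start from the empty set and add trees built from earlier ones, as long as their vectors $\mu^{\otimes d}$ enlarge the span. In time $N^{O(d)}$ this yields a set $B_d$ whose vectors span those of all trees.

By unambiguity, the truth value of $e[\![t]\!]\in L$ is linear in $\mu(t)$. Hence two contexts have the same residual iff they have the same *code* $(obs(s,e))_{s\in B_1}$.

Begin with $E:=\{\Box\}$. Put $d:=\lceil\log_2(|E|+1)\rceil$ and examine all contexts

$$e[\![f(t_1,\dots,\Box,\dots,t_r)]\!]\qquad\text{with } e\in E\text{ and all }t_j\in B_d.$$

If one has a new code, add it to $E$ and repeat. There are at most $J_L$ additions, so this takes time $N^{O(\log N)}$.

Suppose that at the end some context $e'$ of this form, with arbitrary trees $t_j$, has a new code. In any non-empty set of at most $2^d$ Boolean vectors, repeated halving isolates one vector by a product of at most $d$ literals. So evaluations at up to $2^d$ distinct vectors are linearly independent on the polynomials of degree at most $d$ over $\mathbb{F}_2$. Hence some such polynomial $P$ vanishes on the codes of $E$ but not on the code of $e'$.

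Each coordinate of the code of $e'$ is multilinear in the $\mu(t_j)$. Padding monomials with the constant coordinate, we see that the value of $P$ is multilinear in the $\mu^{\otimes d}(t_j)$. It is therefore non-zero for some choice of the $t_j$ in $B_d$. That choice gives a new code, a contradiction.

By induction on the depth of the hole, $E$ represents all top-down residuals. Discard a context with empty residual, if there is one, and run ATOMI with this $E$. The MQs are answered by the given FTA.

(b) We divide a tape among several automata, as in the lower bounds for intersection problems in [22]. By the time hierarchy theorem, some language $K$ is decidable in time $O(2^{2\ell^2})$ but not in time $O(2^{\ell^2})$, where $\ell$ is the input length. Deterministic time $2^{O(s)}$ equals alternating space $O(s)$ [23]. So $K$ is accepted by an alternating machine with one tape of $\ell^2$ cells and two moves in each non-halting configuration.

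Encode computation trees over a fixed alphabet as follows. A universal step is a binary symbol naming the scanned letter. An existential step is a unary symbol naming the scanned letter and the chosen move. Acceptance is a constant.

Given an input of length $\ell$, split the tape into $\ell$ segments of $\ell$ cells. For $i\in[\ell]$, let $K_i$ be recognized by the deterministic top-down automaton that stores the control state, the head position and segment $i$. It follows the moves named by the labels and checks that each label fits the control state. Whenever the head is in segment $i$, it also checks the scanned letter. It has $2^{O(\ell)}$ states. The trees in $\bigcap_iK_i$ are exactly the encodings of accepting computation trees.

With new symbols $h,g,z$, let

$$L:=\{z\}\cup\{h(t,g^i(z))\mid i\in[\ell],\ t\in K_i\}.$$

An unambiguous FTA for $L$ can be built in time $2^{O(\ell)}$. Every non-empty top-down residual is $L$ itself, the language of a state of one of the $\ell$ automata, or a subset of $\{g^j(z)\mid0\le j\le\ell\}$. So $N=2^{O(\ell)}$.

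Some residual contains all of $g(z),\dots,g^\ell(z)$ iff $\bigcap_iK_i\ne\emptyset$, since its context must be $h(t,\Box)$ with $t$ in this intersection. By Lemma 8, the condition can be tested on $\mathfrak{A}_L$ in polynomial time. An algorithm with running time $O(N^{\varepsilon\log N})$ would thus decide $K$ in time $2^{O(\varepsilon\ell^2)+O(\ell)}$. For small $\varepsilon$ this contradicts the choice of $K$. ∎

Given the unambiguous FTA, one can answer MQs in polynomial time. The same holds for EQs with deterministic, unambiguous or $\mathbb{F}_2$-weighted hypotheses: it suffices to test the set $B_1$ for the disjoint union of the two automata. So the lower bound in (b) also applies to a learner that puts such queries to this teacher. That learner can identify the language efficiently as a weighted automaton [12, 13], but it cannot produce all the atoms in polynomial time.

## 5 Conclusion

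The question in [2] has different answers for its two parts. As a small non-deterministic automaton, the átomaton does not extend to trees: the number of atoms bounds the size of an FTA only exponentially, and passing to context-free grammars or decomposable circuits does not help. Its states, its uniqueness and its learnability from MQs and positive data do extend once alternation is allowed.

Two quantitative questions remain. The largest minimal FTA for languages with at most $J$ atoms has between $2^{J/2-O(1)}$ and $2^J$ states, and we do not know the exact exponent. Also, Theorem 2 covers hypotheses that never overgeneralize. We do not know whether a small FTA can approximate the fillings of $\Xi$ when errors of both kinds are allowed.
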